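# Exact Inference in Combinatorial Layers with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial layer turns \(n\) base neurons into one product feature for every \(\kappa\) of them. Finding the best binary code for such a layer, or normalizing a distribution over codes, involves \(2^n\) configurations. Known methods that beat exhaustive search by an exponential factor on arbitrary dense instances work with exponentially large matrices or hypergraphs. Whether polynomial memory suffices has been open even for \(\kappa=2\), the case of Max-Cut.

We show that it does. For every fixed \(\kappa\) there is an \(\varepsilon>0\) such that the partition function of any model on \(n\) binary variables, with integer factors of order at most \(\kappa\), can be computed exactly and deterministically in time \(O^*(2^{(1-\varepsilon)n})\) and polynomial space. The same bounds hold for maximizing a linear readout of the layer with polynomially bounded integer weights, and hence for Max-\(\kappa\)-SAT. Max-Cut and Max-2-SAT take time \(O^*(1.99998^n)\) in polynomial space. The proofs use no fast matrix multiplication and extend to every fixed alphabet. The savings are asymptotic and very small.

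## 1 Introduction

Products of a few neurons supply many features at little cost. The sparse combinatorial autoencoder (SCA) of Narayan and Abbeel [1] forms all \(\binom n\kappa\) products of \(\kappa\) out of \(n\) base neurons. It sums a polynomial sparsity penalty over these features without visiting them, by extracting a coefficient from a product of \(n\) linear factors.

A harder sum appears once the features carry their own weights, as in the product autoencoder of [1] or a higher-order Boltzmann machine [2]. Finding the code that best reconstructs an input, or computing a mean activation under the model, now ranges over all \(2^n\) binary codes. These tasks contain Max-Cut, Max-\(\kappa\)-SAT and the Ising partition function. Exhaustive search solves them with almost no memory.

Faster algorithms have given up that property. Williams [3] solves the pairwise case with small weights in time \(2^{\omega n/3+o(n)}\), where \(\omega\) is the matrix multiplication exponent, using matrices with \(2^{2n/3}\) entries. Whether Max-Cut can be solved in time \(O(c^n)\) with \(c<2\) and polynomial space is a long-standing question [3, 4]. For higher orders, Alman, Chan and Williams [5] obtained time \(2^{n-n/\mathrm{polylog}\,n}\) for Max-4-SAT using rectangular matrix multiplication. Alman, Li, Pant, Pratt and Williams [6] recently obtained time \(O^*(2^{(1-\delta_\kappa)n})\) for every order, by finding hypercliques in a hypergraph with exponentially many vertices.

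In polynomial space, exponential savings are known for sparse instances [7, 8], for several structured classes of dense pairwise instances [9], and for semi-random instances [10]. Recent subexponential algorithms [11, 12] cover instances with linearly many constraints. To our knowledge, no earlier polynomial-space algorithm saves an exponential factor on all instances, even of Max-Cut.

**Contributions.** Fix an order \(\kappa\) and an alphabet size \(q\). We give deterministic polynomial-space algorithms, with a constant \(\varepsilon=\varepsilon(q,\kappa)>0\), for two tasks (Theorem 3).

1. Partition functions with arbitrary integer factors of order at most \(\kappa\) are computed exactly in time \(O^*(q^n2^{-\varepsilon n})\).
2. Integer objectives of order at most \(\kappa\) and total weight \(W\) are maximized, and their level sets counted, in time \(O^*(Wq^n2^{-\varepsilon n})\).

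For \(q=\kappa=2\), the factor \(q^n2^{-\varepsilon n}\) can be replaced by \(1.99998^n\). The main step, *order reduction*, replaces an exponential sum of order \(\kappa\) by sums of order \(\kappa-1\), together with corrections on a small set that can be listed without being stored.

Several ingredients come from earlier work. Matching a function by a low-degree polynomial where a sum concentrates, and treating the rest as a sparse error, is the idea behind the non-rigidity theorem of Alman and Williams [13]. Reducing a phase and then expanding it in a Taylor series is familiar from nonuniform Fourier transforms [14]. Truncation in an auxiliary complex variable is in the spirit of Barvinok's method [15]. Saving memory by computing one Fourier coefficient at a time follows Lokshtanov and Nederlof [16]. What we add is the approximant of Lemma 1, the recursion on the order, and the memory-free listing of the errors. We begin with the model.

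## 2 Combinatorial Layers

For a code \(z\in\{0,1\}^n\) and a set \(S\subseteq[n]\), the product neuron \(S\) outputs \(o_S(z)=\prod_{j\in S}z_j\). More generally, let \(\Sigma\) be an alphabet of size \(q\ge2\). A function \(P:\Sigma^n\to\mathbb Q\) is *\(\kappa\)-local* if it is given by tables \(P_S\) as

\[
P(z)=\sum_{|S|\le\kappa}P_S(z_S).
\]

For \(\Sigma=\{0,1\}\), these are exactly the rational linear readouts of product neurons of order at most \(\kappa\). The *weight* of \(P\) is \(W=\sum_S\max|P_S|\), which we assume is nonzero.

Throughout, \(q\) and \(\kappa\) are constants and \(\ell\ge n\) is the input length in bits. The notation \(O^*\) hides factors polynomial in \(\ell\), and polynomial space means \(\ell^{O(1)}\) bits.

Every numerical sum below has \(2^{O(n)}\) terms of modulus \(2^{O(n)}\). We accumulate such sums one term at a time in fixed-point arithmetic. For any constant \(C\), polynomially many bits keep the total rounding error below \(2^{-Cn}\). All branching decisions use exact rational arithmetic.

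## 3 Phase Sums

Write \(\chi(t)=\exp(2\pi it)\). The *phase sum* of \(P\) is

\[
Z(P)=\sum_{z\in\Sigma^n}\chi(P(z)).
\]

Section 5 recovers exact counts, optima and partition functions from accurate values of \(Z\).

**Motivation.** A phase depends only on its argument modulo 1. Thus the total input to a neuron can be replaced by a bounded number, however dense the model is. A sum of \(n\) bounded numbers with random signs usually lies in a short interval, where a polynomial of low degree approximates \(\chi\) to exponential accuracy. That polynomial is a readout of a wider combinatorial layer, whose neurons can be processed one at a time. For pairwise models this already gives the algorithm.

**Theorem 1.** *For a 2-local \(P:\{0,1\}^n\to\mathbb Q\), the sum \(Z(P)\) can be computed deterministically to additive error \(2e^{-n/250}\), in time \(O^*(1.99998^n)\) and polynomial space.*

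*Proof.* Assume \(n\) is even. Otherwise add a dummy variable and halve the answer. Recode the variables as \(\pm1\) and split them into halves \(a,b\in\{\pm1\}^{n/2}\). Then

\[
P(a,b)=f(a)+g(b)+a^{\mathsf T}Jb
\]

for a rational matrix \(J\). Write \((Jb)_j=k_j/2+\theta_j(b)\), with \(k_j\in\mathbb Z\) and \(|\theta_j(b)|\le1/4\). The factor \(\chi(a_jk_j/2)=(-1)^{k_j}\) does not depend on \(a\). Hence

\[
\chi(P(a,b))=F(a)\,G(b)\,\chi(a\cdot\theta(b)),
\]

where \(F\) and \(G\) have modulus 1 and are computable in polynomial time.

Put \(d=\lfloor0.245n\rfloor\) and \(E(y)=\sum_{k\le d}(2\pi iy)^k/k!\). Call \((a,b)\) *exceptional* if \(|a\cdot\theta(b)|>n/1200\). We output \(Z_1+Z_2\), where

\[
Z_1=\sum_{a,b}F(a)G(b)E(a\cdot\theta(b)),\qquad
Z_2=\sum_{(a,b)\text{ exceptional}}F(a)G(b)\,(\chi-E)(a\cdot\theta(b)).
\]

*Error.* Only nonexceptional pairs contribute. By Taylor's theorem their total contribution is at most

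\[
2^n\frac{(2\pi n/1200)^{d+1}}{(d+1)!}
\le2^n\left(\frac{2\pi e}{1200\cdot0.245}\right)^{0.245n}
\le\left(2\cdot0.0581^{0.245}\right)^n\le e^{-n/250}.
\]

We keep the rounding error below the same bound.

*Computing \(Z_1\).* Truncate the identity

\[
\chi(\zeta\,a\cdot\theta)=\prod_j\bigl(\cos(2\pi\zeta\theta_j)+ia_j\sin(2\pi\zeta\theta_j)\bigr)
\]

at degree \(d\) in \(\zeta\), and set \(\zeta=1\). This gives \(E(a\cdot\theta)=\sum_{|S|\le d}c_S(\theta)\prod_{j\in S}a_j\). Here \(c_S(\theta)\) is the sum of the coefficients of \(\zeta^0,\dots,\zeta^d\) in

\[
\prod_{j\in S}i\sin(2\pi\zeta\theta_j)\prod_{j\notin S}\cos(2\pi\zeta\theta_j),
\]

so it is computable in polynomial time. Therefore

\[
Z_1=\sum_{|S|\le d}\Bigl(\sum_aF(a)\prod_{j\in S}a_j\Bigr)\Bigl(\sum_bG(b)\,c_S(\theta(b))\Bigr).
\]

For each \(S\) we compute the two inner sums separately, in time \(O^*(2^{n/2})\). By Hoeffding's inequality [17], there are at most \(2^{n/2}e^{-n/10000}\) sets \(S\). The total time is \(O^*(2^ne^{-n/10000})\).

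*Computing \(Z_2\).* Fix \(b\). Since \(\sum_j\theta_j^2\le n/32\), Hoeffding's inequality shows that at most a \(2e^{-n/90000}\) fraction of the vectors \(a\) are exceptional.

A prefix \(a_1,\dots,a_k\) extends to a vector with \(a\cdot\theta>n/1200\) exactly when

\[
\sum_{j\le k}a_j\theta_j+\sum_{j>k}|\theta_j|>n/1200.
\]

Depth-first search therefore lists these vectors with polynomial delay and space. Their negatives are the other exceptional vectors. Over all \(b\), the time is \(O^*(2^{n/2}+2^ne^{-n/90000})\). Finally, \(2e^{-1/90000}<1.99998\). ∎

## 4 Order Reduction

At higher orders, a term may involve several variables from each half, so the factorization above is unavailable. We instead lower the order by one and recurse. For this we need an approximant that is itself a short sum of phases.

Let \(\mathbb T=\mathbb R/\mathbb Z\), divided into the \(B\) arcs \([k/B,(k+1)/B)\). For \(t\in\mathbb T^m\), an arc is *overloaded* if it contains more than \(m/B+m/B^2\) of the coordinates of \(t\). Call \(t\) *\(B\)-balanced* if no arc is overloaded.

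**Lemma 1.** *For every integer \(A\ge1\) and every \(\gamma>0\), there are integers \(B\) and \(m_0\) with the following property. For each \(m\ge m_0\), there is a trigonometric polynomial*

\[
T(t)=\sum_{\xi\in\Xi}c_\xi\,\chi(\xi\cdot t),\qquad \Xi\subset\mathbb Z^m,
\]

*such that:*

1. *\(|\Xi|\le2^{\gamma m}\), and each \(\xi\in\Xi\) has at most \(m/2\) nonzero entries and \(\|\xi\|_1=O(m)\).*
2. *\(|T(t)|\le2^{20m}\) on \(\mathbb T^m\), and hence \(|c_\xi|\le2^{20m}\).*
3. *\(|T(t)-\chi(t_1+\dots+t_m)|\le2^{-Am}\) for every \(B\)-balanced \(t\).*
4. *\(\Xi\) can be listed with polynomial delay and space. Each \(c_\xi\), and \(T(t)\) at any rational \(t\), can be computed to polynomially many bits in polynomial time.*

*Proof.* For an integer \(L\ge2\), put

\[
\eta=\frac1{16L},\qquad D=L^4,\qquad R=2^{2L(A+6)}.
\]

Fix \(L\) so large that

\[
\bigl(60(A+22)L^6\bigr)^{1/L}\le2^\gamma,
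\qquad
2\pi(2D+1)e^{-\pi^2\eta^2D}\le1/R. \tag{1}
\]

The second condition can be met because \(\eta^2D=L^2/256\), whereas \(\log R\) is linear in \(L\). Then fix an integer \(B\ge\max\{16L,\,2\pi R(\pi D+1)\}\). For \(m\ge m_0=L\), put

\[
d=\lfloor m/L\rfloor,\qquad N=(A+21)m.
\]

*Step 1: a smoothed fractional part.* Let \(\langle t\rangle\in[-1/2,1/2)\) represent \(t\in\mathbb T\). Let \(K\) be the probability density on \([-1/2,1/2]\) proportional to \(\cos^{2D}(\pi y)\), the de la Vallée Poussin kernel. Define

\[
s(t)=\int_{-1/2}^{1/2}\langle t-y\rangle K(y)\,dy.
\]

This is a real trigonometric polynomial of degree at most \(D\), with mean zero and \(|s|\le1/2\). Bernstein's inequality gives \(|s'|\le2\pi D\max|s|\le\pi D\). Multiplying Fourier coefficients gives the explicit form

\[
\sigma(t):=2\pi i\,s(t)=\sum_{0<|k|\le D}\frac{(-1)^{k+1}}{k}\,\frac{\binom{2D}{D+k}}{\binom{2D}{D}}\,\chi(kt).
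\]

Call \(t\) *interior* if \(|\langle t\rangle|\le1/2-\eta\). For interior \(t\) and \(|y|<\eta\), we have \(\langle t-y\rangle-\langle t\rangle=-y\). These \(y\) contribute nothing to \(s(t)-\langle t\rangle\), since \(K\) is even. The normalizing integral of \(K\) is \(4^{-D}\binom{2D}D\ge1/(2D+1)\), so

\[
|s(t)-\langle t\rangle|\le(2D+1)\cos^{2D}(\pi\eta)\le(2D+1)e^{-\pi^2\eta^2D}.
\]

Put \(r(t)=\chi(t)e^{-\sigma(t)}-1\). By (1),

\[
|r(t)|\le1/R\ \text{ for interior }t,\qquad |r(t)|\le2\ \text{ for all }t. \tag{2}
\]

*Step 2: the approximant.* Define the following entire functions of \(\zeta\) and \(u\):

\[
h(\zeta,u;t)=e^{\zeta u\sigma(t)}\Bigl(1-\zeta+\zeta\,\chi(t)\,e^{-u\sigma(t)}\Bigr),
\]

\[
\mathcal G(\zeta,u;t)=\prod_{j=1}^mh(\zeta,u;t_j)=\sum_{k,k'\ge0}g_{k,k'}(t)\,\zeta^ku^{k'}.
\]

Note that \(h(0,u;t)=1\) and \(h(1,u;t)=\chi(t)\). Set

\[
T(t)=\sum_{k\le d}\ \sum_{k'\le N}g_{k,k'}(t).
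\]

The coefficient of \(\zeta^ku^{k'}\) in \(h\) is constant in \(t\) if \(k=0\). If \(k\ge1\), it is a trigonometric polynomial of degree at most \(Dk'+1\). Thus every frequency of \(T\) belongs to

\[
\Xi=\{\xi\in\mathbb Z^m:\ |\mathrm{supp}\,\xi|\le d,\ \|\xi\|_1\le DN+d\}.
\]

To bound \(|\Xi|\), choose a \(d\)-set containing the support, then the signs, then the absolute values. Since \(m/(2L)\le d\le m/L\),

\[
|\Xi|\le\binom md2^d\binom{DN+2d}{d}
\le\left(\frac{2e^2m(DN+2d)}{d^2}\right)^d
\le\bigl(60(A+22)L^6\bigr)^{m/L}.
\]

Together with (1), this proves property 1.

For \(|\zeta|=1\) and \(|u|=2\), we have \(|h|\le e^{2\pi}(2+e^{2\pi})<2^{19}\). Cauchy's estimate gives

\[
|g_{k,k'}(t)|\le2^{19m-k'}. \tag{3}
\]

Hence \(|T|\le2(d+1)2^{19m}\le2^{20m}\), which proves property 2.

*Step 3: accuracy.* Let \(t\) be \(B\)-balanced. The noninterior points form an interval of length \(2\eta\). It meets at most \(2\eta B+2\le4\eta B\) arcs, each holding at most \(2m/B\) coordinates. So at most \(8\eta m=m/(2L)\) coordinates are noninterior.

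Let \(m_I\) be the number of coordinates in arc \(I\), and let \(\bar s_I\) be the mean of \(s\) on \(I\). We have \(\sum_I\bar s_I=0\). Balance also gives

\[
\sum_I|m_I-m/B|=2\sum_I(m_I-m/B)_+\le2m/B.
\]

Replacing each \(s(t_j)\) by the mean over its arc, we obtain

\[
\Bigl|\sum_js(t_j)\Bigr|
\le\frac{\pi Dm}{B}+\Bigl|\sum_I(m_I-m/B)\bar s_I\Bigr|
\le\frac{(\pi D+1)m}{B}\le\frac{m}{2\pi R}. \tag{4}
\]

Now set \(u=1\), so that

\[
\mathcal G(\zeta,1;t)=\exp\Bigl(2\pi i\zeta\sum_js(t_j)\Bigr)\prod_j\bigl(1+\zeta r(t_j)\bigr).
\]

On the circle \(|\zeta|=R\), (2) and (4) bound its modulus by

\[
e^m\,2^m\,(3R)^{m/(2L)}\le16^mR^{m/(2L)}.
\]

Its value at \(\zeta=1\) is \(\chi(\sum_jt_j)\). By Cauchy's estimate, dropping the powers \(\zeta^k\) with \(k>d\) changes this value by at most

\[
2\cdot16^mR^{m/(2L)-(d+1)}\le2\cdot16^mR^{-m/(2L)}=2^{1-(A+2)m}\le\tfrac12\,2^{-Am}.
\]

By (3), dropping the remaining terms with \(k'>N\) changes it by at most \((d+1)2^{19m-N}\le\frac122^{-Am}\). This proves property 3.

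*Step 4: computation.* Depth-first search lists \(\Xi\), because any prefix within the two budgets extends by zeros. Let \(h_\nu(\zeta,u)\) be the coefficient of \(\chi(\nu t)\) in \(h\), a power series with rational coefficients. Then \(c_\xi\) is obtained by multiplying the \(m\) series \(h_{\xi_j}\) modulo \(\zeta^{d+1}\) and \(u^{N+1}\), and adding the coefficients. The value \(T(t)\) is obtained in the same way from the series \(h(\zeta,u;t_j)\). Both computations take polynomial time. ∎

It remains to list the codes on which the approximant fails, without testing all \(q^n\) of them. We apply the lemma only to the interactions inside one half of the variables. Failure then depends on that half alone, so an exhaustive test is cheap. All other interactions lose an order when the second half is fixed.

**Theorem 2.** *For all integers \(q\ge2\), \(\kappa\ge1\) and \(C\ge1\), there is an \(\varepsilon\in(0,1]\) such that, for every \(\kappa\)-local \(P:\Sigma^n\to\mathbb Q\) with \(|\Sigma|=q\), the sum \(Z(P)\) can be computed deterministically to additive error \(2^{-Cn}\), in time \(O^*(q^n2^{-\varepsilon n})\) and polynomial space.*

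*Proof.* We use induction on \(\kappa\), for all \(C\) simultaneously. If \(\kappa=1\), the sum factors over the variables and \(\varepsilon=1\) works.

Let \(\kappa\ge2\), and put

\[
\lambda=\lceil\log_2q\rceil,\qquad A=2(C+\lambda+2),\qquad C'=4(C+\lambda+23).
\]

Let \(\varepsilon'\) be the constant for \((q,\kappa-1,C')\). Apply Lemma 1 with \(A\), \(\gamma=\varepsilon'/4\) and \(m=\lceil n/2\rceil\). If \(m<m_0\), use exhaustive search.

Write \(z=(a,b)\) with \(a\in\Sigma^m\), and define

\[
t_j(a)=\sum_{S\subseteq[m],\ \max S=j}P_S(a_S),\qquad
P'(a,b)=P(a,b)-\sum_{j=1}^mt_j(a).
\]

Every term of \(t_j\) involves variable \(j\). Every term of \(P'\), other than the constant term, involves a variable of \(b\).

*Step 1: choose a shift.* For \(\rho\in\{0,1/B,\dots,(B-1)/B\}^m\), let \(\Phi(\rho)\) count the pairs \((a,I)\) such that arc \(I\) is overloaded by \(t(a)+\rho\). For fixed \(a\) and uniform \(\rho\), the coordinates fall into independent uniform arcs. Hoeffding's inequality gives

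\[
\mathbb E\,\Phi\le q^mB\,e^{-2m/B^4}. \tag{5}
\]

Fix \(\rho_1,\dots,\rho_m\) in turn, each time minimizing the conditional expectation of \(\Phi\). Each conditional expectation is a sum of \(Bq^m\) binomial tail probabilities with common denominator \(B^m\). It can be computed exactly in time \(O^*(q^m)\) and polynomial space.

Call \(a\) *exceptional* if \(t(a)+\rho\) is not \(B\)-balanced. For the chosen \(\rho\), the right side of (5) bounds the number of exceptional \(a\).

*Step 2: split the sum.* Put \(\bar\rho=\sum_j\rho_j\) and

\[
Z_1=\sum_{a,b}T(t(a)+\rho)\,\chi(P'(a,b)),
\]

\[
Z_2=\sum_{a\text{ exceptional}}\Bigl[\chi\Bigl(\bar\rho+\sum_jt_j(a)\Bigr)-T(t(a)+\rho)\Bigr]\sum_b\chi(P'(a,b)).
\]

Property 3 of the lemma gives

\[
\bigl|Z(P)-\chi(-\bar\rho)(Z_1+Z_2)\bigr|\le q^n2^{-Am}\le2^{-(C+2)n}. \tag{6}
\]

To compute \(Z_2\), scan all \(a\), and loop over \(b\) only when \(a\) is exceptional. This takes time \(O^*(q^m+q^n2^{-n/B^4})\).

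*Step 3: recurse.* For \(\xi\in\Xi\), let \(U=\mathrm{supp}\,\xi\). Fix \(b\) and \(a_U\), and let \(Q_{\xi,b,a_U}\) be the function

\[
\sum_{j\in U}\xi_jt_j(a)+P'(a,b)
\]

of the remaining \(m-|U|\) variables. Each nonconstant term has lost at least one variable, so this function is \((\kappa-1)\)-local. Expanding \(T\) gives

\[
Z_1=\sum_{\xi\in\Xi}c_\xi\,\chi(\xi\cdot\rho)\sum_b\sum_{a_U}Z(Q_{\xi,b,a_U}).
\]

We compute the inner phase sums recursively, one after another, with precision parameter \(C'\). Since \(m-|U|\ge m/2\), the time, up to polynomial factors, is

\[
\sum_{\xi\in\Xi}q^{n-m}\,q^{|U|}\,q^{m-|U|}2^{-\varepsilon'(m-|U|)}
\le2^{\varepsilon'm/4}\,q^n\,2^{-\varepsilon'm/2}\le q^n2^{-\varepsilon'n/8}.
\]

*Step 4: error and space.* There are at most \(|\Xi|q^n\le2^{(\lambda+1)n}\) recursive calls. Each has at least \(n/4\) variables, and its answer is multiplied by a number of modulus at most \(2^{20n}\). Their total error is at most

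\[
2^{(\lambda+21)n-C'n/4}=2^{-(C+2)n}.
\]

Adding (6) and a rounding error of at most \(2^{-(C+2)n}\) leaves the total below \(2^{-Cn}\).

Each level of the recursion stores its instance, the shift, loop counters, accumulators and polynomial workspace. Subinstances have polynomial length, and the depth is at most \(\kappa\). Hence the space is polynomial. The time bound holds with \(\varepsilon=\min\{\varepsilon'/8,\,B^{-4}\}\). ∎

## 5 Transfer to Exact Counts

The phase sums are approximate, but their errors are small enough to determine integer counts. Discrete logarithms then turn products of factors into sums of small weights.

**Theorem 3.** *For every fixed alphabet size \(q\ge2\) and order \(\kappa\ge1\), there is an \(\varepsilon>0\) such that the following tasks have deterministic polynomial-space algorithms.*

*(a) Given a \(\kappa\)-local \(P\) with integer tables and weight \(W\), and an integer \(v\), count the codes with \(P(z)\ge v\) and find a maximizer of \(P\), in time \(O^*(Wq^n2^{-\varepsilon n})\).*

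*(b) Given arbitrary integer tables \(\psi_S\) with \(|S|\le\kappa\), compute*

\[
\mathcal Z=\sum_{z\in\Sigma^n}\prod_S\psi_S(z_S)
\]

*exactly, in time \(O^*(q^n2^{-\varepsilon n})\).*

*For \(q=\kappa=2\), both bounds hold with \(1.99998^n\) in place of \(q^n2^{-\varepsilon n}\).*

*Proof.* Use Theorem 2 with \(C=1\), decreasing \(\varepsilon\) if necessary so that \(\varepsilon\le1/1000\). For the last assertion, use Theorem 1. In either case, phase sums are available to error \(2e^{-n/250}\).

(a) If \(W>2^{n/1000}\), or if \(n\) is below a constant, exhaustive search meets the bound. Otherwise put \(M=2W+1\). We may assume \(-W\le v\le W\). Fourier inversion modulo \(M\) gives

\[
\#\{z:P(z)\ge v\}=\sum_{k=0}^{M-1}\alpha_k\,Z(kP/M),\qquad
\alpha_k=\frac1M\sum_{w=v}^{W}\chi(-kw/M).
\]

Each \(\alpha_k\) has modulus at most 1 and is computable from the formula for a geometric sum. We accumulate the \(M\) terms one at a time. The error from the phase sums is at most \(2Me^{-n/250}\), which is below \(1/4\) for large \(n\). Rounding to the nearest integer gives the count.

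Binary search on \(v\) finds the maximum. To find a maximizer, fix the variables one at a time, keeping the number of optimal completions positive. These restrictions do not increase the weight.

(b) Let \(K\) be the number of tables. For a prime \(p\), choose a generator \(g\) of \(\mathbb F_p^\times\) and define

\[
P_S(z_S)=
\begin{cases}
\log_g\psi_S(z_S)\in\{0,\dots,p-2\},& p\nmid\psi_S(z_S),\\
Kp,& p\mid\psi_S(z_S).
\end{cases}
\]

Modulo \(p\), the product \(\prod_S\psi_S(z_S)\) equals \(g^{P(z)}\) if \(P(z)<Kp\), and equals zero otherwise. Thus

\[
\mathcal Z\equiv\sum_{w=0}^{Kp-1}g^w\,\#\{z:P(z)=w\}\pmod p.
\]

The weight of \(P\) is at most \(K^2p\), and part (a) supplies these counts as differences. Since \(|\mathcal Z|\le q^n2^\ell\), the first \(O(\ell)\) primes determine \(\mathcal Z\) by the Chinese remainder theorem. They have polynomial size, so generators and discrete logarithms can be found by search, and the weights are polynomial in \(\ell\). ∎

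## 6 Applications

### 6.1 Max-Cut and Max-SAT

**Corollary 1.** *Max-Cut, Max-2-SAT and Minimum Bisection can be solved deterministically in time \(O^*(1.99998^n)\) and polynomial space. For each fixed \(\kappa\), Max-\(\kappa\)-SAT can be solved deterministically in time \(O^*(2^{(1-\varepsilon_\kappa)n})\) and polynomial space, for some \(\varepsilon_\kappa>0\). These bounds allow polynomially bounded integer weights, and they also hold for counting optimal solutions.*

*Proof.* Each edge or clause contributes one table, and the total weight is polynomial. For bisection, negate the cut value and subtract \(\Lambda(2\sum_jz_j-n)^2\), where the integer \(\Lambda\) exceeds the total absolute edge weight by one. The result is 2-local and has polynomial weight. Apply Theorem 3(a). ∎

### 6.2 Optimal Codes for Product Autoencoders

Consider a product autoencoder with binary codes, a linear decoder \(V\) and a bias \(b'\). The best code for an input \(x\) minimizes

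\[
\|x-Vo(z)-b'\|_2^2+\beta\|o(z)\|_1,\qquad o(z)=(o_S(z))_{|S|=\kappa}.
\]

This objective is \(2\kappa\)-local. For fixed \(\kappa\) and polynomially bounded integer data, Theorem 3(a) finds an optimal code in time \(O^*(2^{(1-\varepsilon)n})\) and polynomial space. With arbitrary rational data, we can come exponentially close to the optimum, relative to the total weight.

**Corollary 2.** *Let \(q,\kappa,\varepsilon\) be as in Theorem 3. Given a rational \(\kappa\)-local \(P\) of weight \(W\), one can deterministically find \(z\) with \(P(z)\ge\max P-2^{-\varepsilon n/2}W\), in time \(O^*(q^n2^{-\varepsilon n/2})\) and polynomial space.*

*Proof.* Suppose \(P\) has \(K\) tables. Round every entry to the nearest multiple of \(\mu=W2^{-\lceil\varepsilon n/2\rceil}/K\). Each value of \(P\) changes by at most \(K\mu/2\), so a maximizer of the rounded function loses at most \(K\mu\). After division by \(\mu\), the tables are integral and have weight \(O(K2^{\varepsilon n/2})\). Apply Theorem 3(a). ∎

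### 6.3 Mean Activations

Suppose the binary codes follow a Boltzmann machine of fixed order,

\[
\Pr(z)\propto\prod_S\psi_S(z_S),
\]

with nonnegative rational factors and a nonzero partition function. The mean activation of product neuron \(S\) is a ratio of two partition functions, with the extra factor \(o_S\) in the numerator. After clearing denominators, Theorem 3(b) computes all \(\binom n\kappa\) mean activations exactly, in time \(O^*(2^{(1-\varepsilon)n})\) and polynomial space. No assumption on interaction strength or mixing is needed.

## 7 Conclusion

At every fixed order, exact inference over a dense combinatorial layer can be exponentially faster than exhaustive search while using only polynomial memory. In particular, this answers the polynomial-space question for Max-Cut.

Two limitations remain. The savings are far too small for practice, and our proof loses an exponential in \(1/\varepsilon\) at each order. Exact optimization also takes time proportional to the weight \(W\), although partition functions have no such restriction. We leave open whether exact optimization with arbitrary binary-encoded weights admits the same time and space bounds.
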